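# The Price of Myopia in Mobile Sensor Network Navigation Using Separable Gaussian Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mobile sensors that monitor a spatiotemporal Gaussian process are commonly steered myopically: at each sampling time, they move so as to minimize the current prediction error variance at target points. We determine how many more agents this rule needs than the best infinite-horizon plan. The covariance is separable in space and time, the agents have no speed limit, and the one-step problem is solved exactly, either jointly or one agent at a time. Suppose that some strategy with $N_0$ agents attains a small long-run relative error $\epsilon$. Under regularity conditions on the temporal spectrum, $O((1+\gamma)I(\epsilon)N_0)$ myopic agents attain $2\epsilon$. Here, $\gamma$ bounds the signal-to-noise ratio, and $I(\epsilon)$ is the information rate of a scalar filter that tracks one point of the field to accuracy $\epsilon$. The implied constant depends only on the shape of the temporal covariance. This order is exact in the worst case over spatial covariances, targets, time scales, and finite start-up phases. The rate $I(\epsilon)$ is of order $\log^{3/2}(1/\epsilon)$ for the squared exponential temporal covariance and $\epsilon^{-1/(2\nu)}$ for Matérn smoothness $\nu\ge 1/2$. For $\nu<1/2$, no finite factor suffices. In the squared exponential case, the guarantee persists when the observations are truncated to polylogarithmically many correlation times.**

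***Index Terms*—Gaussian processes, greedy algorithms, mobile sensor networks, sensor scheduling.**

## I. Introduction

A team of robots that watches over a temperature field or a pollutant plume must keep deciding where to sample next, since the field changes while it is being measured. In [1], Xu, Choi, and Oh modeled such a field as a Gaussian process with a separable covariance and retained only the most recent observations. They moved the agents so as to minimize the average prediction error variance at user-specified target points, looking one sampling time ahead. The strategy performed well in simulations. In this paper, we ask how far such a myopic strategy can be from the best possible one.

Most guarantees for greedy sensing rest on submodularity. In [2], near-optimal static placements were obtained for mutual information. The reduction in error variance is not submodular in general [3], [4], and greedy sensor selection for Kalman filtering can be arbitrarily poor [5]. In [6] and [7], approximate submodularity was used to show that a greedy sensor set, or a single scheduling step, achieves a fraction of the optimal variance reduction. Such a fraction says little about the remaining error when that error is small.

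For static fields, convergence rates under a submodularity assumption were given in [8], and covering guarantees were studied in [9]. The work closest to ours is that of Mussmann [10], who obtained an approximation ratio for the remaining risk of greedy design in a static Bayesian linear model. For state-space models over an infinite horizon, a convex performance bound and policies that approach it were developed in [11], and periodic schedules were shown to approximate the optimum in [12]. We are not aware of an earlier result that gives the worst-case order of the long-run loss of myopic navigation over a spatiotemporal Gaussian process.

Two difficulties arise that are absent from the static problem. First, a measurement that helps little now may help considerably later. Second, without a Markov property, the current error covariance does not determine the next one. The error can grow at a speed that depends on the whole sampling history.

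Our contribution is to determine the loss up to a constant factor. Following the idea of resource augmentation [13], we let $\kappa(\epsilon,\gamma)$ be the factor by which the team must be enlarged so that myopic navigation attains relative error $2\epsilon$ whenever optimal navigation attains $\epsilon$. For regular temporal covariances (Definition 2.3) and small $\epsilon$, we prove that

$$\kappa(\epsilon,\gamma)\asymp(1+\gamma)\,I(\epsilon)$$

where $I(\epsilon)$ is an explicit spectral integral (see Table I). The upper bound does not depend on the region, the spatial covariance, the targets, or the number of sampling times per correlation time. Its main ingredient is an inequality that limits the average growth of a filtering error under an arbitrary flow of information. For Matérn covariances in time, the factor becomes infinite exactly when $\nu<1/2$.

As in the centralized problem of [1], agents may move anywhere in the region between sampling times. We do not treat arbitrary local minima of the one-step cost or limited communication. The matching lower bound uses a specially designed spatial covariance and a finite start-up phase. Without a start-up phase, we prove a lower bound of order $\sqrt{I(\epsilon)}$, and the factor remains infinite for $\nu<1/2$.

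The remaining sections are arranged as follows. Section II describes the model. Section III bounds the prediction error along arbitrary trajectories. Section IV states the main theorem and proves the guarantee for myopic navigation. Section V presents the worst-case fields.

We write $\langle g\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. The symbols $c$, $C$, and $\epsilon_0$ denote positive constants that depend only on the function $\mathcal K_0$ in (1) and may change from line to line. The relation $\asymp$ means equality up to such constants, and $\succeq$ is the positive semidefinite order.

## II. Preliminaries

In this section, we specify the field, the network, and the quantity to be determined.

### A. Gaussian Processes

Let $z(\mathbf s,k)$, $k\in\mathbb Z$, be a zero-mean Gaussian process with

$$\mathbb E[z(\mathbf s,k)z(\mathbf s',l)]=\mathcal K_s(\mathbf s,\mathbf s')\mathcal K_t(k-l),\qquad \mathcal K_t(k)=\mathcal K_0(k/\sigma)\tag{1}$$

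where $\sigma\ge1$ is the temporal length scale. The spatial factor $\mathcal K_s$ is any continuous covariance function with $\mathcal K_s(\mathbf s,\mathbf s)\le1$ on a compact surveillance region $\mathcal Q$. The following assumption is in force throughout.

*Assumption 2.1:* $\mathcal K_0(t)=\frac1{2\pi}\int_{\mathbb R}f_0(x)e^{ixt}dx$ and $\mathcal K_0(0)=1$, where $f_0\ge0$ is bounded, even, and nonincreasing on $[0,\infty)$.

The spectral density of $\mathcal K_t$ is $f(\omega)=\sigma\sum_{n\in\mathbb Z}f_0(\sigma(\omega+2\pi n))$, with $\langle f\rangle=1$. If $g\ge0$ is even and nonincreasing on $[0,\infty)$, counting lattice points in its superlevel intervals gives

$$\sigma\sum_n g(\sigma(\omega+2\pi n))\le\sigma g(0)+\frac1{2\pi}\int_{\mathbb R}g.\tag{2}$$

Hence, with $c_0:=1+f_0(0)$,

$$\tau:=\sum_k\mathcal K_t(k)^2=\langle f^2\rangle\le\sup f\le c_0\sigma.\tag{3}$$

A concave nondecreasing function $\phi$ with $\phi(0)=0$ is subadditive. Thus, for $\Lambda>0$,

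$$\sigma\langle\phi(\Lambda f/\sigma)\rangle\le\frac1{2\pi}\int_{\mathbb R}\phi(\Lambda f_0(x))\,dx.\tag{4}$$

*Definition 2.2 (Information rate):* Let

$$D(\Lambda):=\frac1{2\pi}\int_{\mathbb R}\log(1+\Lambda f_0(x))\,dx.$$

The ratio $D(\Lambda)/\Lambda$ decreases continuously and strictly from $1$ to $0$. For $0<\epsilon<1$, define $\Lambda_\epsilon$ by $D(\Lambda_\epsilon)/\Lambda_\epsilon=\epsilon$, and set $I(\epsilon):=D(\Lambda_\epsilon)=\epsilon\Lambda_\epsilon$.

Both $\Lambda_\epsilon$ and $I(\epsilon)$ tend to infinity as $\epsilon\to0$. When a scalar process with covariance $\mathcal K_0$ is observed in white noise of intensity $1/\Lambda$, the causal filtering error is $D(\Lambda)/\Lambda$, and the mutual information rate is $D(\Lambda)/2$ [14], [15]. This explains the name.

*Definition 2.3 (Regular covariance):* $\mathcal K_0$ is *regular* if $\mathcal K_0(t)=e^{-|t|}$, or if there is a constant $C_0$ such that

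$$\frac1{2\pi}\int_{\mathbb R}\min\{1,\sqrt{\Lambda f_0(x)}\}\,dx\le C_0D(\Lambda)\qquad\forall\Lambda\ge1.\tag{5}$$

*Example 2.4:* The following orders, for large $\Lambda$, are found by splitting the integrals where $\Lambda f_0=1$.

1) For $\mathcal K_0(t)=e^{-t^2/2}$, which is used in [1], $D\asymp\log^{3/2}\Lambda$, and the left side of (5) is of order $\log^{1/2}\Lambda$.
2) If $f_0$ has compact support, $D\asymp\log\Lambda$, and the left side of (5) is bounded.
3) For the Matérn covariance, $f_0(x)\asymp(1+|x|)^{-2\nu-1}$ and $D\asymp\Lambda^{1/(2\nu+1)}$. Condition (5) holds if $\nu>1/2$. The case $\nu=1/2$ is $e^{-|t|}$, for which $D=\sqrt{1+2\Lambda}-1$ and $I(\epsilon)=2/\epsilon-2$.

### B. Mobile Sensor Networks

At each time $k\ge1$, agent $i\in\{1,\dots,N\}$ occupies a position $\mathbf q_i(k)\in\mathcal Q$ and measures

$$y_i(k)=z(\mathbf q_i(k),k)+w_i(k).$$

The noises $w_i(k)$ are zero-mean Gaussian with variance $1/\gamma$, independent of each other and of $z$. A *strategy* is a sequence of positions. Conditional variances do not depend on the measured values, so we take the positions to be deterministic.

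Target points $\mathbf v_1,\dots,\mathbf v_M$, which need not lie in $\mathcal Q$, carry weights $\pi_j\ge0$ with $\sum_j\pi_j\mathcal K_s(\mathbf v_j,\mathbf v_j)=1$. For a truncation size $\eta\in\{1,2,\dots,\infty\}$, the cost at time $k$ is the relative error

$$J_k^\eta:=\sum_j\pi_j\operatorname{Var}\big(z(\mathbf v_j,k)\mid y_i(l),\ 1\le i\le N,\ k-\eta<l\le k\big)\in[0,1].$$

With equal weights, this is the cost in [1, eq. (11)], up to normalization, with the targets placed at the time of the new measurements. Let $J_k^{\eta,-}$ be the same quantity without the measurements of time $k$. We define

$$\bar J^\eta:=\limsup_{T\to\infty}\frac1T\sum_{k=1}^TJ_k^\eta,\qquad J^*(N):=\inf\bar J^\infty$$

where the infimum is over all strategies with $N$ agents.

*Definition 2.5 (Myopic strategy):* Step $k$ is *myopic* if one of the following holds, given the earlier positions:

1) the $N$ new positions jointly minimize $J_k^\eta$, as in [1, eq. (12)];
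2) the agents choose in turn, each minimizing the cost that results from adding its own measurement to those already retained or chosen.

A strategy is *myopic* if all but finitely many of its steps are myopic. It has a *cold start* if all of its steps are myopic.

*Definition 2.6 (Price of myopia):* For a fixed $\mathcal K_0$, let $\kappa(\epsilon,\gamma)$ be the infimum of all $\kappa>0$ with the following property. For all $\sigma$, $\mathcal Q$, $\mathcal K_s$, weighted targets, and $N_0$ such that $J^*(N_0)\le\epsilon$, every myopic strategy with $N\ge\kappa N_0$ agents and $\eta=\infty$ satisfies $\bar J^\infty\le2\epsilon$.

## III. Prediction Error Along Arbitrary Trajectories

This section gives three estimates that hold however the agents move.

### A. A Lower Bound for All Strategies

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K_s$. For $b>0$, set

$$V(b):=\inf_\mu\sum_j\pi_j\sup_{g\in\mathcal H}\Big\{2g(\mathbf v_j)-\|g\|_{\mathcal H}^2-b\int g^2d\mu\Big\}\tag{6}$$

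where $\mu$ ranges over finitely supported probability measures on $\mathcal Q$. This is the best error for a frozen field when a total measurement precision $b$ can be divided freely over $\mathcal Q$. Benchmarks of this type are standard for learning curves [16]. The function $V$ is nonnegative and nonincreasing. Replacing $g$ by $\alpha g$ shows that

$$V(b/\alpha)\le\alpha V(b)\qquad\forall\alpha\ge1.\tag{7}$$

*Proposition 3.1:* $J^*(N)\ge V(N\gamma\tau)$.

*Proof:* Fix $T$, and let $\mu$ be the empirical distribution of the first $NT$ positions. For each $k$, the map $\mathcal K_s(\cdot,\mathbf s)\mapsto z(\mathbf s,k)$ extends to an isometry from $\mathcal H$ into $L^2$. Let $G_k$ be the image of $g\in\mathcal H$, so that $\mathbb E[G_kz(\mathbf s,l)]=g(\mathbf s)\mathcal K_t(k-l)$. Then

$$\tilde G_k:=G_k-\gamma\sum_{l=1}^T\sum_{i=1}^N g(\mathbf q_i(l))\mathcal K_t(k-l)w_i(l)$$

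is uncorrelated with every measurement up to time $T$. Let $e$ be the error in predicting $z(\mathbf v_j,k)$ from any subset of these measurements. We have $\mathbb E[e\tilde G_k]=g(\mathbf v_j)$, and $\mathbb E(e-\tilde G_k)^2\ge0$ gives

$$\mathbb Ee^2\ge2g(\mathbf v_j)-\|g\|_{\mathcal H}^2-\gamma\sum_{l,i}\mathcal K_t(k-l)^2g(\mathbf q_i(l))^2.$$

The average of the last term over $k=1,\dots,T$ is at most $N\gamma\tau\int g^2d\mu$. Take this average, maximize over $g$, and sum over $j$ with the weights $\pi_j$. ∎

Notice that the bound holds for every horizon $T$, even for a predictor that also sees the later measurements up to time $T$.

### B. Growth of the Error Between Sampling Times

The next result limits how much accuracy is lost, on average, in one time step. It requires neither Gaussianity nor a measurement model.

*Theorem 3.2:* Let $x_k$ be a real zero-mean stationary sequence with spectral density $f$, and let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be any filtration. Set

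$$p_k:=\mathbb E(x_k-\mathbb E[x_k|\mathcal F_k])^2,\qquad p_k^-:=\mathbb E(x_k-\mathbb E[x_k|\mathcal F_{k-1}])^2.$$

Let $\psi$ be an even measurable function with $0<\inf\psi\le\sup\psi<\infty$. Put $h:=\langle\log(1+\psi)\rangle$ and $E:=\langle f/\psi\rangle$. Then, as $T\to\infty$,

$$\frac1T\sum_{k=1}^Tp_k^-\le\frac{e^h}T\sum_{k=1}^Tp_k+(e^h-1)E+o(1).$$

*Proof:* See Appendix A. ∎

*Corollary 3.3:* If $\mathcal K_0$ is regular, there is a constant $C_1$ with the following property. For $\epsilon\le\epsilon_0$, put $h:=C_1I(\epsilon)/\sigma$ and $E:=C_1\epsilon$. Then every strategy satisfies

$$\frac1T\sum_{k=1}^TJ_k^{\infty,-}\le\frac{e^h}T\sum_{k=1}^TJ_k^\infty+(e^h-1)E+o(1).\tag{8}$$

*Proof:* Suppose that (5) holds, and take $\epsilon_0$ so small that $\Lambda_\epsilon\ge1$. Let $u:=\Lambda_\epsilon f/\sigma$ and $\psi:=u+\sqrt u+I(\epsilon)/\sigma$. Then

$$\log(1+\psi)\le\log(1+u)+\min\{1,\sqrt u\}+\frac{I(\epsilon)}\sigma,\qquad\frac f\psi\le\frac\sigma{\Lambda_\epsilon}\min\{1,\sqrt u\}.$$

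By (4) and (5), $\langle\log(1+\psi)\rangle\le(2+C_0)I(\epsilon)/\sigma$ and $\langle f/\psi\rangle\le C_0\epsilon$. Apply Theorem 3.2 to each $z(\mathbf v_j,k)$, whose spectral density is $\mathcal K_s(\mathbf v_j,\mathbf v_j)f$, and sum with the weights $\pi_j$. The right side of (8) increases with $h$ and $E$, so $C_1=2+C_0$ suffices.

If $\mathcal K_0(t)=e^{-|t|}$, the Markov property gives

$$J_k^{\infty,-}=e^{-2/\sigma}J_{k-1}^\infty+1-e^{-2/\sigma}\le J_{k-1}^\infty+2/\sigma.$$

With $C_1=2$ and $\epsilon\le1/2$, we have $hE=8(1-\epsilon)/\sigma\ge2/\sigma$, and (8) follows. ∎

Thus, an error of order $\epsilon$ grows at an average relative rate of at most $CI(\epsilon)$ per correlation time.

### C. Choosing the Truncation Size

Let $\delta(\eta)$ be the supremum of $J_k^{\eta,-}-J_k^{\infty,-}$ over all $k$ and all strategies with $N$ agents. In particular, $\delta(\infty)=0$. We will need $\delta(\eta)\le\epsilon/\sigma$, and we do not try to optimize the sizes that ensure it.

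*Proposition 3.4:* Let $\epsilon\le1/2$ and $L_*:=\log((1+N\gamma)\sigma/\epsilon)$. Then $\delta(\eta)\le\epsilon/\sigma$ in each of the following cases:

1) $\mathcal K_0(t)=e^{-t^2/2}$ and $\eta\ge C\sigma L_*^{3/2}$;
2) $\mathcal K_0$ is a Matérn covariance and $\eta\ge C\sigma\sqrt{1+N\gamma\sigma}\,L_*$.

*Proof:* See Appendix B. ∎

## IV. Myopic Navigation Strategies

Our main result is the following.

*Theorem 4.1:* If $\mathcal K_0$ is regular, then, for all $\gamma>0$ and $0<\epsilon\le\epsilon_0$,

$$c(1+\gamma)I(\epsilon)\le\kappa(\epsilon,\gamma)\le C(1+\gamma)I(\epsilon).$$

If $\mathcal K_0$ is a Matérn covariance with $\nu<1/2$, then $\kappa(\epsilon,\gamma)=\infty$ for all $\gamma>0$ and $0<\epsilon\le\epsilon_0$.

TABLE I
PRICE OF MYOPIA FOR SMALL $\epsilon$, UNDER ASSUMPTION 2.1

| Temporal covariance | Order of $\kappa(\epsilon,\gamma)$ |
|---|---|
| Band-limited | $(1+\gamma)\log(1/\epsilon)$ |
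| Squared exponential | $(1+\gamma)\log^{3/2}(1/\epsilon)$ |
| Matérn, $\nu\ge1/2$ | $(1+\gamma)\epsilon^{-1/(2\nu)}$ |
| Matérn, $\nu<1/2$ | $\infty$ |

We prove the upper bound in this section and the lower bounds in Section V.

### A. Progress in One Step

A myopic step moves the cost toward the benchmark $V$. The argument is of the kind used for sequential design since [17]; see [10] for the analysis of greedy design in a static model.

*Lemma 4.2:* Let $b>0$ and $r:=N\gamma/((1+\gamma)b)$. If step $k$ is myopic, then

$$J_k^\eta-V(b)\le e^{-r}\big(J_k^{\eta,-}-V(b)\big).\tag{9}$$

*Proof:* Let $P$ be the conditional covariance of $z(\cdot,k)$ given any finite set of measurements, and let $J$ be the corresponding cost. If $e_j$ is the prediction error at $\mathbf v_j$, then $g_j(\mathbf s):=P(\mathbf s,\mathbf v_j)=\mathbb E[e_jz(\mathbf s,k)]$. Projecting $e_j$ onto the closed span of $z(\cdot,k)$ shows that $g_j\in\mathcal H$ and

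$$\|g_j\|_{\mathcal H}^2\le\mathbb Ee_j^2=g_j(\mathbf v_j).$$

Using $g_j$ in (6), we obtain

$$V(b)\ge J-b\max_{\mathbf s\in\mathcal Q}\sum_j\pi_jP(\mathbf s,\mathbf v_j)^2.$$

One more measurement at $\mathbf s$ lowers the cost by $\sum_j\pi_jP(\mathbf s,\mathbf v_j)^2/(P(\mathbf s,\mathbf s)+1/\gamma)$, where $P(\mathbf s,\mathbf s)\le1$. The best measurement therefore lowers it by at least $\max\{0,(r/N)(J-V(b))\}$. Whatever the sign of $J-V(b)$, the new cost $J'$ satisfies

$$J'-V(b)\le e^{-r/N}(J-V(b)).$$

Applying this $N$ times proves (9) for agents that choose in turn. A joint minimizer does at least as well. ∎

### B. Long-Run Guarantee

*Theorem 4.3:* Let $\mathcal K_0$ be regular, and suppose that $J^*(N_0)\le\epsilon\le\epsilon_0$. Consider any myopic strategy with $N$ agents whose truncation size satisfies $\delta(\eta)\le\epsilon/\sigma$.

1) If $0<\beta\le1$ and $N\ge C(1+\gamma)I(\epsilon)N_0/\beta$, then $\bar J^\eta\le J^*(N_0)+\beta\epsilon$.
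2) If $N=N_0$, then $\bar J^\eta\le C(1+\gamma)I(\epsilon)\,\epsilon$.

*Proof:* Take $h$ and $E$ from Corollary 3.3, with $\epsilon_0$ so small that $C_1I(\epsilon)\ge1$. Then $\delta(\eta)\le h\epsilon$. Choose $b$ so that $r>h$ in Lemma 4.2, and write $V=V(b)$.

Let $S_T$ and $S_T^-$ be the averages of $J_k^\eta$ and $J_k^{\eta,-}$ over $k\le T$. The finitely many nonmyopic steps contribute $o(1)$. By (9), (8), and $J_k^\infty\le J_k^\eta$,

$$\begin{aligned}e^r(S_T-V)&\le S_T^--V+o(1)\\&\le e^h(S_T-V)+(e^h-1)(V+E)+h\epsilon+o(1).\end{aligned}$$

Since $e^r-e^h\ge e^h(r-h)$ and $e^h-1\le he^h$, we get

$$\bar J^\eta\le V+\frac h{r-h}\,(V+E+\epsilon).\tag{10}$$

For 1), take $b=N_0\gamma\tau$. Proposition 3.1 gives $V\le J^*(N_0)\le\epsilon$. If $C\ge c_0C_1(3+C_1)$, then (3) gives

$$r=\frac N{(1+\gamma)N_0\tau}\ge\frac{(3+C_1)h}\beta.$$

Hence $r-h\ge(2+C_1)h/\beta$, and the last term of (10) is at most $\beta\epsilon$.

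For 2), take $b=N\gamma/(2(1+\gamma)h)$, so that $r=2h$. By (7), Proposition 3.1, and (3),

$$V\le\max\{1,2(1+\gamma)h\tau\}\,\epsilon\le C(1+\gamma)I(\epsilon)\,\epsilon.$$

Substitution into (10) completes the proof. ∎

The choice $\beta=1$, $\eta=\infty$ gives the upper bound in Theorem 4.1.

*Example 4.4:* Consider the squared exponential model of [1] with any fixed set of target locations, and suppose that $\epsilon:=J^*(N)\le\epsilon_0$. Let the one-step problem be solved exactly, with $\eta$ chosen as in Proposition 3.4. The long-run error is then at most $C(1+\gamma)\log^{3/2}(1/\epsilon)$ times that of the best team of the same size with unlimited memory and planning.

## V. Worst-Case Fields

We now show that myopic agents can lose the full factor in Theorem 4.3, part 1), for $\beta=1$.

### A. A Steady State That Traps the Network

*Theorem 5.1:* Let $\epsilon\le1/8$ and $1\le N\le c(1+\gamma)I(4\epsilon)$. For all sufficiently large $\sigma$ and every $\eta$ with $\sigma\le\eta\le\infty$, there are a finite region $\mathcal Q$, a covariance $\mathcal K_s$, and one target in $\mathcal Q$ such that:

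1) $J^*(1)\le\epsilon$;
2) some strategy with $N$ agents, myopic in both senses of Definition 2.5, has $\bar J^\eta>2\epsilon$.

*Proof:* See Appendix C. ∎

In the construction, all agents remain at one site and track a component of large variance, which requires a fast filter. A second site would reduce the task to estimating a component of small variance, for which slow averaging suffices. However, its conditional covariance with the target vanishes in the steady state, so it is never visited. This costs the factor $I(\epsilon)$.

The factor $1+\gamma$ comes from additional sites whose disturbances cancel only when more than $N$ of them are combined. This is a form of the suppressor effect discussed in [3].

### B. Networks With a Cold Start

*Theorem 5.2:* Let $\epsilon\le\epsilon_0$. Suppose that, for some $\Lambda>0$,

$$1\le N\le\min\Big\{\frac\Lambda{\Lambda_{\epsilon/2}},\ \frac{c\,D(\Lambda)^2}{\epsilon\Lambda}\Big\}.\tag{11}$$

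For all sufficiently large $\sigma$, there is a field on finitely many independent sites of equal variance, with suitably weighted targets, such that $J^*(2)\le\epsilon$ and the following holds. For every $\eta$, every myopic strategy with $N$ agents and a cold start has $J_k^\eta\ge3\epsilon$ for all $k$.

*Proof:* See Appendix D. ∎

*Remark 5.3:* Taking $\Lambda=N\Lambda_{\epsilon/2}$ and using $D(\Lambda)\ge I(\epsilon/2)\ge I(\epsilon)$, we see that (11) holds for $1\le N\le c\sqrt{I(\epsilon)}$. For $\nu=1/2$, we have $D(\Lambda)^2/\Lambda\to2$, so (11) holds for $1\le N\le c/\epsilon$. A cold start therefore never makes the price bounded as $\epsilon\to0$, and for $\nu=1/2$ it does not change the order in $\epsilon$.

### C. Completion of the Proof of Theorem 4.1

Let $\mathcal K_0$ be regular. Since $I(4\epsilon)\to\infty$, Theorem 5.1 gives $\kappa(\epsilon,\gamma)\ge c(1+\gamma)I(4\epsilon)$ for small $\epsilon$. It remains to check that $I(\epsilon)\le CI(4\epsilon)$. For $e^{-|t|}$, this follows from Example 2.4.

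Suppose that (5) holds. For $\alpha\ge1$ and $u\ge0$,

$$\log\frac{1+\alpha u}{1+u}\le\min\{\log\alpha,\log(1+\alpha u)\}\le\sqrt\alpha\min\{1,\sqrt u\}.$$

Thus, $D(\alpha\Lambda)\le(1+C_0\sqrt\alpha)D(\Lambda)$ for $\Lambda\ge1$. Fix $\alpha$ with $1+C_0\sqrt\alpha\le\alpha/4$. Then $\Lambda_\epsilon\le\alpha\Lambda_{4\epsilon}$ for small $\epsilon$, and hence $I(\epsilon)\le(\alpha/4)I(4\epsilon)$.

For a Matérn covariance with $\nu<1/2$,

$$D(\Lambda)^2/\Lambda\asymp\Lambda^{(1-2\nu)/(1+2\nu)}\to\infty.$$

Every $N$ then satisfies (11) for a large enough $\Lambda$, so $\kappa(\epsilon,\gamma)=\infty$. ∎

## VI. Conclusion

For separable Gaussian processes with a regular temporal covariance and agents without speed limits, the worst-case price of exact myopic navigation has been determined up to a constant factor. It is the product of $1+\gamma$ and the information rate of a scalar filter. The price is polylogarithmic in the accuracy for the squared exponential covariance, and it is infinite for Matérn smoothness below $1/2$. The exact order under a cold start remains open in general, as do guarantees under speed limits or for local minimization of the one-step cost.

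## Appendix A
## Proof of Theorem 3.2

*Proof:* For $|\zeta|<1$, define the outer function

$$\Phi(\zeta):=\exp\Big(-\frac12\Big\langle\frac{e^{i\omega}+\zeta}{e^{i\omega}-\zeta}\log(1+\psi(\omega))\Big\rangle\Big).$$

It is analytic, $|\Phi|\le1$, and its boundary values satisfy $|\Phi|^2=1/(1+\psi)$ almost everywhere [18, Ch. II]. Its Taylor coefficients are real because $\psi$ is even. Moreover, $\rho:=\Phi(0)=e^{-h/2}\in(0,1)$. As in the first step of Schur's algorithm, set

$$A:=\frac{\rho-\Phi}{\rho(1-\rho\Phi)}.$$

This function is bounded and analytic, and $A(0)=0$.

Define the random polynomials

$$X(\zeta):=\sum_{k=1}^Tx_k\zeta^k,\qquad\hat X(\zeta):=\sum_{k=1}^T\mathbb E[x_k|\mathcal F_k]\zeta^k,\qquad R:=X-\hat X.$$

Since $A(0)=0$, the $k$th Taylor coefficient of $A\hat X$ is $\mathcal F_{k-1}$-measurable. Its mean square distance from $x_k$ is therefore at least $p_k^-$. Parseval's identity on the unit circle gives

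$$\sum_{k=1}^Tp_k^-\le\mathbb E\langle|X-A\hat X|^2\rangle,\qquad\sum_{k=1}^Tp_k=\mathbb E\langle|R|^2\rangle.$$

Writing $X-A\hat X=(1-A)X+AR$, we find

$$\rho(X-A\hat X)=\frac{(1-\rho^2)\Phi X+(\rho-\Phi)R}{1-\rho\Phi}.$$

By the Cauchy–Schwarz inequality, the squared modulus of the numerator is at most

$$\Big((1-\rho^2)\frac{|X|^2}\psi+|R|^2\Big)\Big((1-\rho^2)\psi|\Phi|^2+|\rho-\Phi|^2\Big).$$

Because $\psi|\Phi|^2=1-|\Phi|^2$, the second factor equals $|1-\rho\Phi|^2$. Hence

$$\rho^2\sum_{k=1}^Tp_k^-\le\sum_{k=1}^Tp_k+(1-\rho^2)\big\langle\mathbb E|X|^2/\psi\big\rangle.$$

The function $\mathbb E|X|^2/T$ is a Fejér mean of $f$, so it converges to $f$ in $L^1$. Since $1/\psi$ is bounded, $\langle\mathbb E|X|^2/\psi\rangle/T\to E$. Dividing by $\rho^2T$ completes the proof. ∎

## Appendix B
## Proof of Proposition 3.4

*Proof:* We use the exponential conjugation of Combes and Thomas [19]. Put $\Gamma:=N\gamma$. Suppose that $a>0$ satisfies

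$$m_a:=\sum_k|\mathcal K_t(k)|e^{a|k|}<\infty,\qquad\sum_k\mathcal K_t(k)\cosh(ak)e^{ik\omega}\ge-\frac1{2\Gamma}\quad\forall\omega.\tag{12}$$

We first show that

$$\delta(\eta)\le\Gamma m_a^2(1+2\Gamma m_a)^2e^{-2a\eta}.\tag{13}$$

Fix a time and a target, and rescale the target variable to have unit variance. The prediction weights $\mathbf c$ of the retained past measurements solve $(\mathbf K+\mathbf I/\gamma)\mathbf c=\mathbf k$. Here, $\mathbf K$ is the covariance matrix of the sampled field values, and $\mathbf k$ holds their covariances with the target. Let $\mathbf W$ be diagonal, with entry $e^{ad}$ for a measurement of age $d$. Then

$$(\mathbf W\mathbf K\mathbf W^{-1}+\mathbf I/\gamma)\mathbf W\mathbf c=\mathbf W\mathbf k,\qquad\|\mathbf W\mathbf k\|\le\sqrt Nm_a.$$

The symmetric part of $\mathbf W\mathbf K\mathbf W^{-1}$ is obtained from $\mathbf K$ by replacing $\mathcal K_t(k)$ with $\mathcal K_t(k)\cosh(ak)$. By (12), this sequence becomes positive semidefinite when $1/(2\Gamma)$ is added at $k=0$. The spatial covariance matrix of $N$ simultaneous samples has norm at most $N$. The Schur product theorem thus shows that the symmetric part is $\succeq-\mathbf I/(2\gamma)$. Taking the inner product with $\mathbf W\mathbf c$ gives

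$$\|\mathbf W\mathbf c\|\le2\gamma\sqrt Nm_a.$$

Let $\mathbf u$ hold the covariances between the prediction error and the discarded measurements. Then $\mathbf u=\mathbf k'-\mathbf K'\mathbf c$, where $\mathbf k'$ and $\mathbf K'$ hold the covariances of the discarded samples with the target and with the retained samples. Let $\mathbf W'$ be the weight matrix of the discarded samples.

We have $\|\mathbf W'\mathbf k'\|\le\sqrt Nm_a$. The absolute row and column sums of $\mathbf W'\mathbf K'\mathbf W^{-1}$ are at most $Nm_a$. All discarded ages are at least $\eta$, so

$$e^{a\eta}\|\mathbf u\|\le\|\mathbf W'\mathbf u\|\le\sqrt Nm_a(1+2\Gamma m_a).$$

The conditional covariance of the discarded measurements is $\succeq\mathbf I/\gamma$. Restoring them therefore lowers the variance by at most $\gamma\|\mathbf u\|^2$. Summing over the targets proves (13).

In case 1), take $a=1/(\sigma\ell)$ with $\ell^2:=2\log(e+20\Gamma\sigma)$. The Fourier transform of $e^{-t^2/2}\cosh(t/\ell)$ is

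$$\sqrt{2\pi}\,e^{1/(2\ell^2)}e^{-x^2/2}\cos(x/\ell).$$

It is nonnegative for $|x|\le\pi\ell/2$, and hence it is at least $-5e^{-\ell^2/2}e^{-x^2/4}$ everywhere. By Poisson summation and (2), the trigonometric series in (12) is at least $-10\sigma e^{-\ell^2/2}\ge-1/(2\Gamma)$.

In case 2), $\mathcal K_0$ decays exponentially. Take $a=c/(\sigma\sqrt{1+\Gamma\sigma})$ with $c$ small. Since $f\ge0$, the series is at least

$$-\sum_k|\mathcal K_t(k)|(\cosh(ak)-1)\ge-Ca^2\sigma^3\ge-\frac1{2\Gamma}.$$

In both cases, $m_a\le C\sigma$. Thus, (13) gives $\delta(\eta)\le C\sigma(1+\Gamma\sigma)^3e^{-2a\eta}$, which is at most $\epsilon/\sigma$ for $\eta\ge CL_*/a$. ∎

## Appendix C
## Proof of Theorem 5.1

We record two facts about a scalar Gaussian sequence $\xi$ with covariance $\mathcal K_t$. They are also used in Appendix D.

First, let $\Delta(\theta):=2\max_{|t|\le\theta}(1-\mathcal K_0(t))$, which tends to zero with $\theta$. Any average of values $\xi(l)$ with $|l-k|\le\theta\sigma$ has mean square distance at most $\Delta(\theta)$ from $\xi(k)$. We fix $\theta\in(0,1)$ with $\Delta(\theta)\le1/48$.

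Second, let $\xi$ be observed in white noise of variance $1/\lambda$, and put $H(\lambda):=\langle\log(1+\lambda f)\rangle$. By the Kolmogorov–Szegő formula [20], the innovation variance of the observations is $e^{H(\lambda)}/\lambda$. The prediction and filtering error variances of $\xi$, given the infinite past, are therefore

$$\frac{e^{H(\lambda)}-1}\lambda\qquad\text{and}\qquad\frac{1-e^{-H(\lambda)}}\lambda.\tag{14}$$

By (4), $\sigma H(\Lambda/\sigma)\le D(\Lambda)$. Since $f(\omega)\ge\sigma f_0(\sigma\omega)$, we also have $\sigma H(\Lambda/\sigma)\to D(\Lambda)$ as $\sigma\to\infty$. Both quantities in (14), at $\lambda=\Lambda/\sigma$, thus tend to $D(\Lambda)/\Lambda$.

*Proof:* Put $p:=4\epsilon$ and $n:=2N$. Asymptotic notation refers to $\sigma\to\infty$ with $\epsilon$, $\gamma$, and $N$ fixed, uniformly in $\eta\ge\sigma$.

*1) The field.* Let $P(\lambda)$ be the error variance in predicting $\xi(k)$ from observations of precision $\lambda$ at all integer times in $(k-\eta,k)$. This function is continuous and nonincreasing, and it is at least the first quantity in (14). Hence $P(\Lambda_p/(2\sigma))>p$ for large $\sigma$.

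Choose $\theta'<1$ with $\Delta(\theta')<p/2$. Averaging the last $\lfloor\theta'\sigma\rfloor$ observations shows that $P(\Lambda'/\sigma)<p$ for large $\sigma$, with some $\Lambda'$ independent of $\sigma$ and $\eta$. Thus, there is $\lambda$ such that

$$P(\lambda)=p,\qquad\frac{\Lambda_p}{2\sigma}\le\lambda\le\frac{\Lambda'}\sigma.$$

Set $a^2:=\lambda/(N\gamma)$ and $\alpha^2:=a^2(1+\gamma)/4$. Both are of order $1/\sigma$. Take independent copies $\xi,\chi,u_1,\dots,u_n$ of the scalar sequence, and define

$$m:=\xi+\sqrt p\,\chi,\qquad x:=\xi-\sqrt p\,\chi,\qquad\bar u:=\frac1n\sum_iu_i.$$

On $\mathcal Q=\{\mathbf s_A,\mathbf s_B,\mathbf s_1,\dots,\mathbf s_n,\mathbf v\}$, let

$$z(\mathbf s_A)=a\xi,\qquad z(\mathbf s_B)=\sigma^{-1/4}x,\qquad z(\mathbf s_i)=\alpha\xi+u_i-\bar u,\qquad z(\mathbf v)=\frac a4m.$$

This field has the form (1), and all its variances are at most one for large $\sigma$. The only target is $\mathbf v$, so the cost is the conditional variance of $m(k)$ divided by $1+p$.

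*2) The myopic strategy.* Keep all agents at $\mathbf s_A$ forever. Since $\chi$ is never observed, the cost is at least $p/(1+p)>2\epsilon$. We show that this strategy is myopic.

Given the retained past, $\xi(k)$ has a variance $p_k$ that tends to $p$ as $k\to\infty$. The variables $\chi(k)$ and $u_i(k)$ keep their prior distribution. Suppose first that $p_k=p$.

Place $N'\le N$ agents arbitrarily, with $n_A$ at $\mathbf s_A$, $n_v$ at $\mathbf v$, and $n_i$ at $\mathbf s_i$. The variance of $m(k)$ falls by $\mathbf g^T(\boldsymbol\Sigma+\mathbf I/\gamma)^{-1}\mathbf g$, where $\boldsymbol\Sigma$ is the conditional covariance matrix of the sampled values. The entries of $\mathbf g$ at $\mathbf s_A$, $\mathbf s_B$, $\mathbf s_i$, and $\mathbf v$ are, respectively,

$$ap,\qquad0,\qquad\alpha p,\qquad ap/2.$$

Moreover, $\boldsymbol\Sigma=\boldsymbol\Sigma_u+o(1)$, where $\boldsymbol\Sigma_u$ is the contribution of the terms $u_i-\bar u$.

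At most $n/2$ of the sites $\mathbf s_i$ are occupied. On those sites, the covariance of $u_i-\bar u$ is $\mathbf I-\mathbf 1\mathbf 1^T/n\succeq\mathbf I/2$. On the block of measurements taken there, it follows that

$$\mathbf 1^T(\boldsymbol\Sigma_u+\mathbf I/\gamma)^{-1}\mathbf 1\le\sum_i\frac{n_i}{n_i/2+1/\gamma}\le\frac{\sum_in_i}{1/2+1/\gamma}.$$

Since $\alpha^2/(1/2+1/\gamma)\le\gamma a^2/2$, the variance reduction is at most

$$\gamma a^2p^2\Big(n_A+\frac{n_v}4+\frac12\sum_in_i+o(1)\Big).$$

When all $N'$ agents are at $\mathbf s_A$, the reduction equals $\gamma a^2p^2(N'+o(1))$. For large $\sigma$, this placement is therefore the unique optimum for every $N'\le N$. For fixed $\sigma$, the finitely many strict inequalities persist when $p_k$ is close to $p$. All sufficiently late steps are thus myopic in both senses.

*3) One planned agent.* Let a single agent visit $\mathbf s_B$ at odd times and cycle through $\mathbf s_1,\dots,\mathbf s_n$ at even times. We estimate $m(k)=x(k)+2\sqrt p\,\chi(k)$ for $k>\sigma$.

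Average the measurements at $\mathbf s_B$ over the last $\lfloor\sigma^{3/4}\rfloor$ steps, and multiply by $\sigma^{1/4}$. This estimates $x(k)$ with mean square error at most $(1+p)\Delta(\sigma^{-1/4})+O(\sigma^{-1/4})=o(1)$.

Next, let $L$ be the largest multiple of $2n$ with $L\le\theta\sigma$. Use a tilde for averages over the even times among the last $L$ steps, so that $\sqrt p\,\tilde\chi=\tilde\xi-\tilde x$. The odd times in this block are the even times shifted by one. The measurements at $\mathbf s_B$ therefore estimate $\tilde x$ with mean square error $o(1)$.

The average of the even-time measurements, divided by $\alpha$, equals $\tilde\xi+U/\alpha$ plus independent noise of variance $2/(\gamma\alpha^2L)$. Here,

$$U=\frac2L\sum_{i=1}^n\sum_ld_i(l)u_i(l)$$

where $l$ runs over the block, $d_i(l)=0$ at odd times, and $d_i(l)=\mathbf 1\{\mathbf s_i\text{ is visited at time }l\}-1/n$ at even times.

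Each $d_i$ has period $2n$ and zero sum over a period. Its partial sums in the block are bounded by one in absolute value and vanish at the end. Summation by parts and Parseval's identity give

$$\operatorname{Var}U\le\frac{4n}L\sup_{|\omega|\le\pi}\omega^2f(\omega).$$

This supremum is $o(1)$. For $|\omega|\le\sigma^{-2/3}$, this follows from (3). For the other frequencies, apply (2) to $g=\min\{f_0,f_0(\sigma\omega)\}$, which agrees with $f_0$ at all the points $\sigma(\omega+2\pi j)$, $j\in\mathbb Z$. We get

$$\omega^2f(\omega)\le\pi\,\sigma|\omega|f_0(\sigma\omega)+\frac\pi2\int_{\mathbb R}\min\{f_0(t),f_0(\sigma\omega)\}\,dt.$$

Both terms tend to zero uniformly, because $\sigma|\omega|\ge\sigma^{1/3}$ and $f_0$ is integrable and nonincreasing on $[0,\infty)$. Hence $\operatorname{Var}(U/\alpha)=o(1)$.

We now estimate $m(k)$ by the estimate of $x(k)+2(\tilde\xi-\tilde x)$. Use $L\ge\theta\sigma/2$, $\gamma\alpha^2\ge(1+\gamma)\Lambda_p/(8N\sigma)$, and $\Lambda_p=I(4\epsilon)/(4\epsilon)$. The mean square error is at most

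$$4p\Delta(\theta)+\frac8{\gamma\alpha^2L}+o(1)\le\frac\epsilon3+\frac{512N\epsilon}{\theta(1+\gamma)I(4\epsilon)}+o(1).$$

If $N\le\theta(1+\gamma)I(4\epsilon)/1536$, this is below $\epsilon$ for large $\sigma$. Thus, $J^*(1)\le\epsilon$. ∎

## Appendix D
## Proof of Theorem 5.2

*Proof:* Take $c=\theta/768$ in (11), with $\theta$ as in Appendix C. Choose $\epsilon_0\le1/6$ so small that $\Lambda_{\epsilon/2}\ge32/\theta$. Put

$$d:=\frac{D(\Lambda)}\Lambda,\qquad n:=\Big\lfloor\frac{24\epsilon}{d^2}\Big\rfloor+1,\qquad a^2:=\frac\Lambda{N\gamma\sigma}.$$

For large $\sigma$, we have $a\le1$. On the sites $0,1,\dots,n$, let $z(i,k)=a\xi_i(k)$, where the $\xi_i$ are independent copies of the scalar sequence. Choose the weights so that the cost is

$$(1-3\epsilon)\operatorname{Var}(\xi_0(k)\mid\text{data})+\frac{3\epsilon}n\sum_{i=1}^n\operatorname{Var}(\xi_i(k)\mid\text{data}).$$

Site $0$ receives precision at most $\Lambda/\sigma$ per step. By (14), the conditional variance of $\xi_0(k)$ is always at least $d/2$ when $\sigma$ is large.

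A measurement changes the variance of the corresponding $\xi_i(k)$ from $P$ to $P'$, where $P-P'=\gamma a^2PP'$. Each agent placed at site $0$ thus lowers the cost by at least $\gamma a^2d^2/8$. An agent placed elsewhere lowers it by at most $3\gamma a^2\epsilon/n$, which is strictly smaller. Under either rule of Definition 2.5, all agents therefore stay at site $0$ from time $1$ onward, and the cost is at least $3\epsilon$.

Now use two planned agents. The first stays at site $0$. By (14) and (11), its limiting error there is at most $D(\Lambda/N)/(\Lambda/N)\le\epsilon/2$.

The second cycles through the other sites. For large $\sigma$, it visits each of them at least $\theta\sigma/(2n)$ times in any $\lfloor\theta\sigma\rfloor$ consecutive steps. Averaging gives an error of at most $\Delta(\theta)+2nN/(\theta\Lambda)$ at each such site. By (11),

$$nN\le\frac{24\epsilon\Lambda^2N}{D(\Lambda)^2}+N\le\frac{\theta\Lambda}{32}+\frac{\theta\Lambda}{32}.$$

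This error is therefore at most $1/48+1/8<1/6$. We conclude that $J^*(2)\le\epsilon/2+3\epsilon/6=\epsilon$. ∎
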